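\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{\textbf{A short proof of convergence to equilibrium for the weakly interconnected elapsed time model with learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salort and Torres proved that their elapsed time model with space dependence and learning converges exponentially to equilibrium when the interconnections are weak, the input is stationary, and the firing rate is bounded, Lipschitz, and bounded away from zero after a refractory period. We give an elementary proof of this theorem. From the renewal equation for the activity we subtract a multiple of the conservation of mass, written one refractory period earlier. The new kernel is non-negative with integral less than one, and the decay follows from the triangle inequality. No semi-group, Doeblin condition, entropy inequality, Laplace transform or Gronwall lemma is used. The same argument gives both the $L^1$ and the uniform estimates in space. It only needs the product of the two interconnection parameters to be small.
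\end{abstract}

\section{Introduction}
The elapsed time model describes a population of neurons by the time since their last spike. Its relaxation to equilibrium under weak interconnections has been obtained with entropy methods by Pakdaman et al.\ in \cite{PPS}, with spectral analysis by Mischler et al.\ in \cite{MW,MQW}, and with Doeblin's theory by Ca\~nizo and Yolda\c{s} in \cite{CY}; see also Gabriel in \cite{Gab} for the linear equation.

In \cite{ST}, Salort and Torres added a position $x$ in a bounded domain $\Omega\subset\R^d$ and a connectivity kernel that evolves by a learning rule. For a stationary input $I\in\C_b(\Omega)$ their system reads
\begin{equation}
\label{eq0}
\left\{
\begin{aligned}
&\partial_t n+\partial_s n+p(s,S(t,x))\,n=0, && t,s>0,\ x\in\Omega,\\
&N(t,x)\coloneqq n(t,0,x)=\textstyle\int_0^\infty p(s,S(t,x))\,n(t,s,x)\,ds, && t>0,\ x\in\Omega,\\
&S(t,x)=\textstyle\int_\Omega w(t,x,y)N(t,y)\,dy+I(x), && t>0,\ x\in\Omega,\\
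&\partial_t w=-w+\gamma\,G(N(t,x),N(t,y)), && t>0,\ x,y\in\Omega,\\
&n(0,s,x)=n_0(s,x),\quad w(0,x,y)=w_0(x,y).
\end{aligned}
\right.
\end{equation}
Here $n$ is the density of neurons with elapsed time $s$, $N$ is the activity, $S$ is the stimulation, $w$ is the connectivity kernel and $\gamma>0$ is the connectivity parameter.

We assume that the firing rate $p$ is measurable and that, for some $p_*,p_\infty>0$ and $s_*,L\ge0$,
\begin{equation}
\label{hp}
p_*\one_{\{s>s_*\}}\le p(s,S)\le p_\infty,\qquad |p(s,S)-p(s,S')|\le L|S-S'|.
\end{equation}
The refractory period $s_*$ may be arbitrarily long. In \cite{ST} one has $p\in W^{1,\infty}$ and $L=\|\partial_Sp\|_\infty$. As in that article, the learning rule $G$ is smooth and
\begin{equation}
\label{hdata}
\|G\|_\infty+\|\nabla G\|_\infty\le1,\qquad 0\le n_0\in\C_b(\Omega,L^1_s),\qquad w_0\in\C_b(\Omega\times\Omega),
\end{equation}
and the function $g(x)\coloneqq\int_0^\infty n_0(s,x)\,ds$ has integral one.

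By a solution we mean a weak solution with $0\le n\in\C_b([0,\infty)\times\Omega,L^1_s)$ and with $N,S,w$ bounded and continuous. Integrating the first equation in $s$ and using the second, we get
\begin{equation}
\label{mass}
\int_0^\infty n(t,s,x)\,ds=g(x),\qquad\text{and hence}\qquad 0\le N\le p_\infty\|g\|_\infty .
\end{equation}
Our estimates apply to every solution, so the Cauchy theory plays no part in them. For reference, \cite[Theorem 1]{ST} provides a unique solution when $p\in W^{1,\infty}$ and $L|\Omega|\,\|g\|_\infty\max\{\|w_0\|_\infty,\gamma\}<1$.

The main result of \cite{ST}, its Theorem 7, is the exponential convergence to equilibrium, uniformly in space, when $\gamma$ and $L$ are both small. Its proof follows \cite{CY}. One builds the semi-group of the linear equation, proves a Doeblin lower bound for it, and applies Doeblin's theorem. One then returns to the non-linear system through a Duhamel formula whose source contains a Dirac mass, and concludes with Gronwall's lemma. A separate entropy argument \cite[Theorem 4]{ST} gives an $L^1$ estimate when $s_*=0$. For homogeneous networks with delay, C\'aceres et al.\ in \cite{CCT} have since given a simple perturbation argument based on Volterra inequalities, which takes the linear spectral gap as its starting point. Perthame et al.\ in \cite{PRS} treat homogeneous inhibitory networks without any smallness, with an exponential rate when $s_*=0$.

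Here we prove both convergence theorems of \cite{ST} at once, under \eqref{hp}--\eqref{hdata} and for $\gamma L$ small (Theorem \ref{main}). The only tools are the method of characteristics and, for the stationary state, the contraction principle. The idea is the following. Let $q$ be the firing rate at equilibrium and $\Phi(s)=\exp(-\int_0^sq)$. The difference between $N$ and its equilibrium value solves a convolution equation with kernel $q\Phi$. This kernel has integral exactly one, so no decay is visible. But the conservation of mass is a second convolution identity, with kernel $\Phi$. Using it at time $t-s_*$, we may replace $q\Phi$ by
\[
K(s)=q(s)\Phi(s)-c\,\Phi(s-s_*)\one_{\{s>s_*\}},\qquad c\coloneqq p_*e^{-p_\infty s_*}.
\]
This kernel is still non-negative, and its integral is less than one.

The ingredients have earlier sources. For $s_*=0$, subtracting $p_*$ times the mass is the usual device of the entropy method; see Perthame in \cite{Per} and its use in \cite{ST}. The closest predecessor that we know for the delayed version is the work of Gwiazda and Perthame in \cite{GP}, who obtain exponential decay for the linear renewal equation from additional invariants within an entropy argument. Shifts along characteristics are also used to relax a positivity assumption in \cite[Remark 5.4]{GW}. For discrete renewal sequences, Berenhaut and Lund in \cite{BL} derive geometric rates from hazard rates. The reduction to an equation for the activity is classical in renewal theory, and Cormier et al.\ in \cite{CTV} combine it with Laplace transforms for another neuron model. Our exponential weight plays the role of the exponential upper solutions in \cite{CCT}. Our contribution is to make the subtraction directly in the convolution equation, with a source term, so that the whole non-linear theorem reduces to three inequalities between numbers.

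In section \ref{stationary} we construct the stationary state. In section \ref{conv} we prove the linear estimate and then the convergence theorem. Section \ref{persp} points out the limits of the argument.

\section{Stationary states}
\label{stationary}
For $S\in\R$ let $\Phi_S(s)\coloneqq\exp\left(-\int_0^sp(\tau,S)\,d\tau\right)$. In an interval of elapsed times of length $\tau$, the part beyond $s_*$ has length at least $\tau-s_*$. Thus \eqref{hp} gives
\begin{equation}
\label{surv}
e^{-p_\infty\tau}\le\frac{\Phi_S(s+\tau)}{\Phi_S(s)}\le Me^{-p_*\tau}\qquad\forall s,\tau\ge0,\qquad M\coloneqq e^{p_*s_*}.
\end{equation}
The equilibrium is found by the fixed point argument of \cite[Section 3]{ST}, which we include to keep the proof self-contained.

\begin{thm}[Stationary state]
\label{stat}
Assume \eqref{hp}--\eqref{hdata}. There is $\varepsilon_0>0$, depending only on $p_*,p_\infty,s_*,|\Omega|$ and $\|g\|_\infty$, such that for $\gamma L\le\varepsilon_0$ the system \eqref{eq0} has exactly one stationary state $(n^*,N^*,S^*,w^*)$ with $n^*\in\C_b(\Omega,L^1_s)$, with $N^*,S^*,w^*$ bounded and continuous, and with $\int_0^\infty n^*\,ds=g$.
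\end{thm}

\begin{proof}
Let $F(S)\coloneqq1/\int_0^\infty\Phi_S\,ds$, so that $0<F\le p_\infty$. The equations for $n$ and $w$ and the mass constraint force
\[
n(s,x)=N(x)\Phi_{S(x)}(s),\qquad N(x)=g(x)F(S(x)),\qquad w(x,y)=\gamma G(N(x),N(y)).
\]
The boundary condition then holds because $\int_0^\infty p(s,S)\Phi_S(s)\,ds=1$. What remains is the equation
\[
S(x)=I(x)+\gamma\int_\Omega G(N(x),N(y))N(y)\,dy,\qquad N=gF(S).
\]
Since $|e^{-a}-e^{-b}|\le|a-b|\max\{e^{-a},e^{-b}\}$, we obtain from \eqref{hp} and \eqref{surv}
\begin{equation}
\label{lip}
\|\Phi_S-\Phi_{S'}\|_{L^1_s}\le L|S-S'|\int_0^\infty sMe^{-p_*s}\,ds=\frac{ML}{p_*^2}|S-S'|.
\end{equation}
Hence $F$ is Lipschitz with constant $MLp_\infty^2/p_*^2$. The right-hand side of the equation for $S$ is therefore a Lipschitz map of $\C_b(\Omega)$ into itself, with constant at most
\[
\gamma L\,|\Omega|\,(1+2p_\infty\|g\|_\infty)\,\|g\|_\infty\,Mp_\infty^2/p_*^2.
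\]
For $\gamma L$ small it has a unique fixed point $S^*$, and \eqref{lip} shows that $n^*\in\C_b(\Omega,L^1_s)$.
\end{proof}

\section{Convergence to equilibrium}
\label{conv}
Recall that $c=p_*e^{-p_\infty s_*}$, so $c\le p_*\le p_\infty$. Fix $0<\lambda<c$ and $0<T<\infty$. For a function $f$ of time, with values in $\R$ or in $L^1_s$, we write
\[
[f]\coloneqq\sup_{0\le t\le T}e^{\lambda t}\|f(t)\|,
\]
where $\|\cdot\|$ is the absolute value or the $L^1_s$ norm. Functions of time are extended by zero for $t<0$, and $(k*f)(t)\coloneqq\int_0^\infty k(s)f(t-s)\,ds$. Writing $e^{\lambda t}=e^{\lambda s}e^{\lambda(t-s)}$, we have
\begin{equation}
\label{young}
[k*f]\le[f]\int_0^\infty k(s)e^{\lambda s}\,ds\qquad\text{for }k\ge0.
\end{equation}

\subsection{The linear case}
In this subsection the position is absent and the stimulation is frozen.

\begin{lem}
\label{linear}
Assume \eqref{hp} and let $q=p(\cdot,S)$ for a fixed $S\in\R$. Let $u,h\in\C([0,T],L^1_s)$ satisfy, in the weak sense,
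\begin{equation}
\label{eql}
\partial_tu+\partial_su+qu=h,\qquad U(t)\coloneqq u(t,0)=\int_0^\infty(qu-h)\,ds,\qquad\int_0^\infty u\,ds=0.
\end{equation}
Then, with a constant $A$ depending only on $\lambda,p_*,p_\infty$ and $s_*$,
\[
[u]+[U]\le A\left(\|u(0)\|_{L^1_s}+[h]\right).
\]
\end{lem}

\begin{proof}
Write $\Phi=\Phi_S$. Integration along characteristics gives
\begin{equation}
\label{char}
u(t,s)=\Phi(s)U(t-s)+v(t,s),
\end{equation}
where $v$ collects the initial datum and the source:
\[
v(t,s)=\one_{\{s>t\}}\frac{\Phi(s)}{\Phi(s-t)}\,u(0,s-t)+\int_0^{\min\{s,t\}}\frac{\Phi(s)}{\Phi(s-\tau)}\,h(t-\tau,s-\tau)\,d\tau .
\]
By the upper bound in \eqref{surv} and by \eqref{young},
\begin{equation}
\label{bdv}
[v]\le M\left(\|u(0)\|_{L^1_s}+\frac{[h]}{p_*-\lambda}\right).
\end{equation}

Inserting \eqref{char} in the last two conditions of \eqref{eql}, we find
\[
U=(q\Phi)*U+\int_0^\infty(qv-h)\,ds,\qquad\qquad 0=\Phi*U+\int_0^\infty v\,ds.
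\]
Both identities hold trivially at negative times. From the first one at time $t$ we subtract $c$ times the second one at time $t-s_*$:
\begin{equation}
\label{key}
U(t)=(K*U)(t)+\int_0^\infty\big(q(s)v(t,s)-c\,v(t-s_*,s)-h(t,s)\big)\,ds,
\end{equation}
where $K(s)=q(s)\Phi(s)-c\,\Phi(s-s_*)\one_{\{s>s_*\}}$.

We have $K\ge0$, because for $s>s_*$ the lower bounds in \eqref{hp} and \eqref{surv} give $q(s)\Phi(s)\ge p_*e^{-p_\infty s_*}\Phi(s-s_*)$. Let $m\coloneqq\int_0^\infty\Phi(s)e^{\lambda s}\,ds$, which satisfies $1/p_\infty\le m<\infty$ by \eqref{surv}. Since $q\Phi=-\Phi'$, an integration by parts yields
\[
\int_0^\infty K(s)e^{\lambda s}\,ds=1+\lambda m-ce^{\lambda s_*}m\le1-(c-\lambda)m.
\]
We now apply \eqref{young} to \eqref{key} and move the term containing $[U]$, which is finite, to the left. As $q\le p_\infty$ and $ce^{\lambda s_*}\le p_\infty$, we obtain
\begin{equation}
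\label{bdU}
(c-\lambda)\,m[U]\le2p_\infty[v]+[h].
\end{equation}
Finally, $[u]\le m[U]+[v]$ by \eqref{char}, and $[U]\le p_\infty m[U]$. The lemma follows from \eqref{bdv} and \eqref{bdU}.
\end{proof}

\subsection{The non-linear case}
It remains to follow the feedback from the activity to the kernel, then to the stimulation, and back to the activity.

\begin{thm}[Exponential convergence for weak interconnections]
\label{main}
Assume \eqref{hp}--\eqref{hdata} and let
\[
0<\lambda<\min\{1,\,p_*e^{-p_\infty s_*}\}.
\]
There is $\varepsilon\in(0,\varepsilon_0]$, depending only on $\lambda,p_*,p_\infty,s_*,|\Omega|$ and $\|g\|_\infty$, with the following property. If $\gamma L\le\varepsilon$, then every solution of \eqref{eq0} satisfies, for all $1\le r\le\infty$ and $t\ge0$,
\begin{multline*}
\|n(t)-n^*\|_{L^r_xL^1_s}+\|w(t)-w^*\|_{L^r_{x,y}}+\|N(t)-N^*\|_{L^r_x}+\|S(t)-S^*\|_{L^r_x}\\
\le Ce^{-\lambda t}\left(\|n_0-n^*\|_{L^r_xL^1_s}+\|w_0-w^*\|_{L^r_{x,y}}\right).
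\end{multline*}
The constant $C$ depends only on the same quantities as $\varepsilon$ and on $\gamma$ and $L$.
\end{thm}

The case $r=\infty$ contains \cite[Theorem 7]{ST}, and the case $r=1$, $s_*=0$ contains \cite[Theorem 4]{ST}.

\begin{proof}
For fixed $x$, the difference $u=n-n^*$ satisfies \eqref{eql} with
\[
q=p(\cdot,S^*(x)),\qquad U=N-N^*,\qquad h=\big(p(s,S^*)-p(s,S)\big)\,n,
\]
and by \eqref{hp} and \eqref{mass},
\begin{equation}
\label{bdh}
\|h\|_{L^1_s}\le L\|g\|_\infty|S-S^*|.
\end{equation}
The other two equations of \eqref{eq0}, together with \eqref{hdata}, \eqref{mass} and $|w^*|\le\gamma$, give
\begin{align}
|w-w^*|(t,x,y)&\le e^{-t}|w_0-w^*|(x,y)+\gamma\int_0^te^{-(t-\tau)}\big(|U(\tau,x)|+|U(\tau,y)|\big)\,d\tau,\label{bdw}\\
|S-S^*|(t,x)&\le\int_\Omega\big(p_\infty\|g\|_\infty|w-w^*|(t,x,y)+\gamma|U(t,y)|\big)\,dy.\label{bdS}
\end{align}

We take $[\,\cdot\,]$ at fixed positions, which produces bounded continuous functions of the positions, and then the $L^r$ norm. For this norm we use the probability measure $dx/|\Omega|$ in each space variable, which only affects the constant $C$. Let $E_0$ be the initial distance that appears in the statement, and consider the finite numbers
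\[
X=\big\|[u]+[U]\big\|_{L^r_x},\qquad Y=\big\|[w-w^*]\big\|_{L^r_{x,y}},\qquad Z=\big\|[S-S^*]\big\|_{L^r_x}.
\]
Lemma \ref{linear} with \eqref{bdh}, then \eqref{bdw} with \eqref{young}, and then \eqref{bdS} with H\"older's inequality give
\[
X\le A\big(E_0+L\|g\|_\infty Z\big),\qquad Y\le E_0+\frac{2\gamma}{1-\lambda}X,\qquad Z\le|\Omega|\big(p_\infty\|g\|_\infty Y+\gamma X\big).
\]
The last two inequalities imply $Z\le B(E_0+\gamma X)$ with $B\coloneqq|\Omega|\left(1+\frac{2p_\infty\|g\|_\infty}{1-\lambda}\right)$. Therefore
\[
X\le A\big(1+BL\|g\|_\infty\big)E_0+\gamma L\,AB\|g\|_\infty\,X.
\]
Choose $\varepsilon=\min\{\varepsilon_0,(2AB\|g\|_\infty)^{-1}\}$. The last term is then at most $X/2$, and so $X+Y+Z\le CE_0$. Since $C$ does not depend on $T$, the theorem is proved.
\end{proof}

\begin{rmk}
For $s_*>0$, the Doeblin argument of \cite{ST} gives rates below $\min\{1,-\ln(1-\alpha)/(2s_*)\}$, where $\alpha=p_*s_*e^{-2p_\infty s_*}$. Since $\alpha\le1/(2e)$, we have $-\ln(1-\alpha)/(2s_*)\le\alpha/s_*=ce^{-p_\infty s_*}$. All these rates thus lie in the range allowed by Theorem \ref{main}.
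\end{rmk}

\begin{rmk}
The proof also covers the discontinuous rate $p=p_\infty\one_{\{s>\sigma(S)\}}$, with $\sigma\colon\R\to[0,\infty)$ bounded and Lipschitz, under the additional assumption $n_0\in L^\infty_{s,x}$ made for this case in \cite{ST}. The upper and lower bounds in \eqref{hp} hold with $p_*=p_\infty$ and $s_*=\|\sigma\|_\infty$. The Lipschitz condition was used only for \eqref{lip}, for \eqref{bdh} and for the continuity of $h$. In its place we have
\[
\int_0^\infty|p(s,S)-p(s,S')|\,ds\le p_\infty\|\sigma'\|_\infty|S-S'|,\qquad n\le\max\{\|n_0\|_\infty,\,p_\infty\|g\|_\infty\},
\]
where the second bound holds because $n$ does not increase along characteristics. The first bound gives $\|\Phi_S-\Phi_{S'}\|_{L^1_s}\le M\|\sigma'\|_\infty|S-S'|$, and the two together show that $h$ is continuous in $L^1_s$. They also give \eqref{lip} and \eqref{bdh} with
\[
L=p_\infty\|\sigma'\|_\infty\max\{p_\infty,\,\|n_0\|_\infty/\|g\|_\infty\}.
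\]
Theorems \ref{stat} and \ref{main} hold with this value of $L$.
\end{rmk}

\section{Perspectives}
\label{persp}
Like the original proof, this one is perturbative and gives no information when $\gamma L$ is large. We have not tried to optimize the threshold $\varepsilon$ or the rate $\lambda$. In addition, Lemma \ref{linear} freezes the stimulation. A version for a time-dependent stimulation would be a natural tool for the slow learning limit with a refractory period, a question raised in \cite{ST} that we do not treat here.

\end{document}
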